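\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}

\title{The Critical Communication Speed for Ordering-Flexible\\ Platoon Merging in Random Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast vehicles on several lanes can merge into one lane, in any order and with gaps of at least a prescribed size, when information travels at finite speed. The vehicles are single integrators with speeds in a band of width $\Delta$. They act in synchronous rounds on exact data, and the stretch of road that each can know about grows at rate $c$. The initial traffic consists of $n$ independent, identically distributed cells. Below the capacity of one lane, the least merging time over all distributed strategies is, with high probability, $\ln n/\min\{\theta\Delta,\kappa c\}+O(\ln\ln n)$, where $\theta$ and $\kappa$ are explicit constants of the traffic. One collision-free law attains this time without knowing $n$ or the traffic statistics. Hence $c^\ast=\theta\Delta/\kappa$ is a critical communication speed. Above it, the law exceeds the centralized optimum over all orderings by a time that is bounded in probability. Below it, every distributed strategy is asymptotically slower than that optimum by a factor of at least $c^\ast/c$. At capacity, the least expected spacing error per unit length that a distributed strategy can reach by a given deadline $t$ is asymptotic to $\sigma/\sqrt{2\pi ct}$, where $\sigma^2$ is the variance of the demand for space per unit length, whereas a central planner reaches $O(1/t)$.
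\end{abstract}

\section{Introduction}

Multi-vehicle platoon (MVP) merging asks vehicles on different lanes to open longitudinal gaps and then move onto one desired lane. The duration of this maneuver determines how much road a merge needs and how heavily the desired lane can be loaded. Existing methods are either ordering-fixed or {\it ordering-flexible}, depending on whether the final sequence of vehicles is settled before the motion is controlled.

Ordering-fixed methods steer each vehicle to a place that has been assigned to it, as in on-ramp merging \cite{milanes} and in optimal control under a sequencing coordinator \cite{xiao}. In {\it ordering-flexible} methods, the sequence emerges from local interaction. Such platoons were obtained with a hybrid law in \cite{lan} and with guiding vector fields in \cite{hu2023}. Recently, Hu, Zhou, Wei, Cheng and Lv \cite{c2te} brought the idea to structured lanes. Their C2TE algorithm first enlarges longitudinal distances and then merges. They analyze asymptotic convergence, and name finite-time merging and road throughput as open directions. However, these works do not say how long merging must take, or how much time is lost by doing without a coordinator.

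Related limits are known in other settings. Finite communication speed is a standard constraint in distributed linear control \cite{bamieh}, and delay-induced bounds on collision risk were derived for linear platoons in \cite{somarakis}. Local algorithms for load balancing on paths were studied in \cite{feuilloley}. For sorting agents of two colors on two rows, a local rule was shown in \cite{rabinovich} to be within one step of optimal on a large class of inputs. Closest to the present work is the theory of the traffic cellular automaton~184, whose defects decay like $t^{-1/2}$ at critical density \cite{krug,belitsky}. That theory describes one given rule. To the best of our knowledge, the best performance over all distributed merging strategies has not been determined.

We determine it for speed-limited single integrators in traffic made of independent, identically distributed cells, assuming exact data and relaying over a fixed distance per round. The main contribution is threefold.

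\begin{enumerate}
\item We design a distributed law that merges every admissible initial configuration, including vehicles exactly abreast, without collision and within an explicit finite time (Theorem~\ref{th_law}).

\item Below capacity, we prove that no distributed strategy improves the leading constant in the merging time of this law, whatever ordering, memory or messages it uses. This identifies the critical communication speed below which decentralization costs a constant factor (Theorem~\ref{th_time}).

\item We find the best decay of the expected spacing error: the exact exponent below capacity, and the exact asymptotics at capacity, where we use a second strategy tuned to the deadline (Theorem~\ref{th_error}).
\end{enumerate}

Section~2 sets up the model and Section~3 formulates the problems. Section~4 presents the law. Section~5 contains its analysis and the matching lower bounds. Section~6 works out a two-lane example, and Section~7 concludes. The longer proofs are in the Appendix.

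We write $(a)_+=\max\{a,0\}$ and $\mathbb Z_i^j=\{i,\dots,j\}$. The letter $C$ denotes positive constants that may change from line to line and depend only on the fixed model parameters and the distribution of one cell. A sequence of random variables is $O_{\PP}(1)$ if it is bounded in probability.

\section{Preliminaries}

\subsection{Multi-Vehicle Systems}

Consider vehicles $\mathcal V=\{1,\dots,N\}$ on $L$ parallel lanes. We use the decoupled model analyzed in \cite{c2te} and add speed limits:
\begin{equation}\label{dyn}
\dot x_i=u_{i,x},\qquad \dot y_i=u_{i,y},\qquad v_-\le u_{i,x}\le v_+ .
\end{equation}
Moving laterally to the desired lane takes at most a fixed time $T_y$. Longitudinal inputs are constant during each round $[k\tau,(k+1)\tau)$. Put $\Delta=v_+-v_->0$ and $\delta=\Delta\tau$. From now on, positions are measured in the frame moving at speed $v_-$, and $x_i(k)$ is the position at time $k\tau$. Thus
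\begin{equation}\label{step}
0\le x_i(k+1)-x_i(k)\le\delta .
\end{equation}

An {\it initial configuration} is a finite set of vehicles, each specified by its position and lane, in which vehicles on the same lane are at least the safe distance $r>0$ apart. For the analysis we number them so that $x_1(0)\le\dots\le x_N(0)$, breaking ties by lane. The vehicles do not know these numbers.

\subsection{Distributed Strategies}

In one round, a message travels at most the range $R$ and is then carried forward by at most $\delta$ by the vehicle that holds it. An observer at position $p$ in round $k$ can therefore know only the initial configuration on the {\it view}
\begin{equation}\label{view}
V(p,k)=\big[\,p-R-k(R+\delta),\ p+(k+1)R\,\big].
\end{equation}
Its length is $(k+1)w-\delta$, where $w=2R+\delta$. We call
\[
c=w/\tau=2R/\tau+\Delta
\]
the {\it communication speed}. Write $V_i(k)=V(x_i(k),k)$. Also put $U_i(0)=\{x_i(0)\}$ and $U_i(k)=V_i(k-1)$ for $k\ge1$, so that $U_i(k)$ is the view on which the position $x_i(k)$ was decided. By \eqref{step},
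\begin{equation}\label{nest}
V_i(k)\subseteq V_i(k+1),\qquad U_i(k)\subseteq\big[x_i(k)-k(R+\delta),\ x_i(k)+kR\big].
\end{equation}

\begin{definition}\label{def_dist}
(Distributed strategy) A {\it strategy} measurably assigns inputs to every initial configuration. It is {\it distributed} if the following holds for every vehicle $i$ and round $k$: changing the initial configuration outside $V_i(k)$ does not change the inputs of that vehicle in rounds $0,\dots,k$.
\end{definition}

This is a version of cone causality \cite{bamieh} for moving agents. It places no limit on memory, computation or message size. It allows absolute positions, a common clock and overtaking.

\begin{lemma}\label{lem_local}
Under a distributed strategy, the positions of the vehicles that lie in $[a,b]$ at round $K$ are determined by the initial configuration on $[a-K(R+\delta),\,b+KR]$.
\end{lemma}

\begin{proof}
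If $x_i(K)\in[a,b]$, then $U_i(K)$ lies in the stated interval by \eqref{nest}. Any other configuration that agrees on this interval thus contains the same vehicle and brings it to the same position. Now exchange the roles of the two configurations.
\end{proof}

\subsection{Levels and Excess}

Let $\rho>r$ be the required spacing. The {\it level} of vehicle $i$ is $z_i(k)=x_i(k)-\rho i$. The gap $g_i(k)=x_{i+1}(k)-x_i(k)$ is at least $\rho$ exactly when $z_i(k)\le z_{i+1}(k)$. We extend the initial levels to the whole road by
\[
H(x)=x-\rho\big(1+\#\{j:x_j(0)<x\}\big).
\]
This function is upper semicontinuous, and
\begin{equation}\label{Hfacts}
z_j(0)\le H(x_j(0))\le z_j(0)+L\rho,\qquad
\sup_{x\le x_j(0)}H(x)\le\max_{l\le j}z_l(0).
\end{equation}
For the last inequality, note that $H(x)=x-\rho l\le z_l(0)$, where $l$ is the first vehicle with $x_l(0)\ge x$.

The {\it excess} of $[p,q)$ is the space that its vehicles need minus its length:
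\[
e(p,q)=\rho\,\#\{j:p\le x_j(0)<q\}-(q-p)=H(p)-H(q).
\]
We measure congestion by
\begin{equation}\label{Dh}
D=\max_{i\le j}\big(z_i(0)-z_j(0)\big),\qquad
h(\ell)=\sup_{p\le a}\ \min_{a\le q\le a+\ell}e(p,q),
\end{equation}
where the supremum is over both $p$ and $a$. Thus $h(\ell)$ is the largest overload that persists over a further stretch of length $\ell$. It is nonincreasing in $\ell$, and $h(\ell)\le\rho N-\ell$.

\subsection{Random Traffic}

For $s\in\mathbb Z$, cell $s$ is the interval $[(s-1)d,sd)$, where $d>0$ is fixed. In {\it random traffic}, cells $1,\dots,n$ receive independent, identically distributed patterns of vehicles, and the other cells are empty. The patterns come from a set such that every concatenation of them is an initial configuration. The number $\nu_s$ of vehicles in cell $s$ is then bounded. Define
\[
\xi_s=\rho\nu_s-d,\qquad S_m=\xi_1+\dots+\xi_m,\qquad
\lambda=\frac{\rho\,\E\nu_1}{d},\qquad \sigma^2=\frac{\operatorname{Var}\xi_1}{d}.
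\]
The {\it load} $\lambda$ equals one when the traffic exactly fills the desired lane. Strategies may depend on $n$ and on the distribution of the patterns.

\section{Problem Formulation}

\begin{definition}\label{def_merge}
({\it Ordering-flexible} MVP merging) A strategy merges the vehicles by time $t$ if the following objectives are met.
\begin{enumerate}
\item {\bf (Collision avoidance)} At all times, any two vehicles either are at least $r$ apart longitudinally, or are both still on their initial lanes and these lanes differ.
\item {\bf (Longitudinal spacing)} From time $t$ on, any two vehicles are at least $\rho$ apart longitudinally.
\item {\bf (Lateral convergence)} From time $t$ on, all vehicles are on the desired lane.
\end{enumerate}
A strategy that always meets Objective~1 is {\it safe}. The {\it merging time} $T$ is the infimum of the times $t$ for which Objectives~2 and~3 hold. The {\it centralized optimum} $T^\ast$ of a configuration is the infimum of $T$ over all safe strategies, and hence over all final orderings.
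\end{definition}

\begin{remark}
Unlike \cite{c2te}, we do not require long gaps to be closed. That can be done on one lane after the merge. For $\lambda<1$, it shortens the traffic by about $(1-\lambda)nd$ and so takes time of order $n$ under any strategy.
\end{remark}

\begin{definition}\label{def_err}
(Spacing error) Sort the vehicles by their positions at round $K$. A consecutive pair at distance $g$ has error $(\rho-g)_+$, and $\Phi(K)$ is the sum of these errors. In random traffic, set
\[
\Err(K)=\inf\ \limsup_{n\to\infty}\frac{\E\,\Phi(K)}{nd},
\]
where the infimum is over safe distributed strategies. Define $\Err^\ast(K)$ in the same way over all safe strategies.
\end{definition}

\begin{problem}\label{p1}
(Finite-time merging) Design a safe distributed strategy with an explicit bound on $T$ for every initial configuration.
\end{problem}

\begin{problem}\label{p2}
(Optimal time) In random traffic, find the least merging time of distributed strategies and compare it with $T^\ast$.
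\end{problem}

\begin{problem}\label{p3}
(Optimal convergence rate) Find the decay of $\Err(K)$ for $\lambda\le1$.
\end{problem}

\begin{assumption}\label{as_par}
The parameters satisfy $r+\delta\le\rho\le R$.
\end{assumption}

Given the radii $r<\rho<R$ of \cite{c2te}, Assumption~\ref{as_par} only asks that rounds be short enough.

\begin{assumption}\label{as_traffic}
The traffic is random, $\lambda\le1$, and $\PP(\xi_1>0)>0$.
\end{assumption}

The last condition says that a cell can be overloaded. If $\lambda<1$, the strictly convex function $\Lambda(\alpha)=d^{-1}\ln\E e^{\alpha\xi_1}$ vanishes at $0$, has negative slope there, and tends to $+\infty$ as $\alpha\to\infty$. We define $\theta,\kappa>0$ and $\theta_0\in(0,\theta)$ by
\begin{equation}\label{constants}
\Lambda(\theta)=0,\qquad \kappa=-\min_\alpha\Lambda(\alpha)=-\Lambda(\theta_0),
\end{equation}
and we put
\begin{equation}\label{Gamma}
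\Gamma=\min\{\theta\Delta,\ \kappa c\},\qquad c^\ast=\theta\Delta/\kappa .
\end{equation}

\section{Merging Law Design}

\subsection{Longitudinal Control}

Each vehicle drives as fast as two constraints allow. The first keeps its level at or below the highest initial level in its view,
\begin{equation}\label{A}
A_i(k)=\max_{x\in V_i(k)}H(x).
\end{equation}
This bound rises when the vehicle learns of free space ahead or of an overload behind.

The second constraint comes from the vehicles ahead. Say that the state $(j,k')$ is {\it available} to vehicle $i$ in round $k$ if $k'\le k$ and $U_j(k')\subseteq V_i(k)$. By \eqref{step}, such a state gives an upper bound on the next level of vehicle $j$. Let $B_i(k)$ be the lowest of these bounds:
\begin{equation}\label{B}
B_i(k)=\min\big\{z_j(k')+\delta(k+1-k'):\ j>i,\ (j,k')\text{ available to }i\text{ in round }k\big\},
\end{equation}
with $\min\emptyset=+\infty$. In the constraint-based form used in \cite{notomista,c2te}, the relative speed $u$ of vehicle $i$ solves
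\begin{equation}\label{qp}
\min_{0\le u\le\Delta}(u-\Delta)^2\quad\text{s.t.}\quad
\textbf{C1: }\tau u\le\big(A_i(k)-z_i(k)\big)_+,\quad
\textbf{C2: }\tau u\le\big(B_i(k)-z_i(k)\big)_+ .
\end{equation}
Equivalently,
\begin{equation}\label{law}
z_i(k+1)=\max\Big\{z_i(k),\ \min\big\{z_i(k)+\delta,\ A_i(k),\ B_i(k)\big\}\Big\}.
\end{equation}

\subsection{Lateral Control}

A vehicle keeps its lane until the first round in which no other vehicle is at longitudinal distance less than $r$. It then moves to the desired lane. This follows the two-stage structure of \cite{c2te}. By ``the law \eqref{law}'' we always mean \eqref{law} together with this lateral rule.

\begin{remark}
A sliding extremum such as \eqref{A} also describes the evolution of automaton~184 \cite{krug,belitsky}, and \eqref{B} is related to Newell's car-following rule \cite{newell}. Here the speed limit prevents a vehicle from simply following \eqref{A}. What the combination achieves is that a vehicle can use information from both directions and move while it is still learning, without rising above a level that a vehicle ahead will fail to reach.
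\end{remark}

\begin{remark}\label{rem_relay}
The upper bounds below assume that the network actually delivers the view \eqref{view}, which on empty stretches requires relays. The lower bounds also cover every network that delivers less.
\end{remark}

\section{Feasibility and Convergence Analysis}

\subsection{Feasibility and Safety}

The optimization \eqref{qp} is always feasible, since $u=0$ satisfies \textbf{C1} and \textbf{C2}.

\begin{lemma}\label{lem_safe}
Under Assumption~\ref{as_par}, the law \eqref{law} is distributed and safe, and
\begin{equation}\label{gap}
g_i(k+1)\ge\min\{g_i(k),\ \rho-\delta\}\qquad\text{for all }i<N,\ k\ge0 .
\end{equation}
In particular, $x_1(k)\le\dots\le x_N(k)$ for all $k$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Finite-Time Merging}

For an integer $K\ge1$, consider the condition
\begin{equation}\label{good}
D\le\delta K\qquad\text{and}\qquad h(kw-\delta)\le\delta(K-k)\quad\text{for all }k\in\mathbb Z_1^K .
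\end{equation}
Since $h$ is nonincreasing and eventually negative, \eqref{good} holds exactly when $K\ge K^\circ$, where
\begin{equation}\label{Kcirc}
K^\circ=\max\bigg\{1,\ \Big\lceil\frac D\delta\Big\rceil,\ \max_{k\ge1:\ h(kw-\delta)>0}\Big(k+\Big\lceil\frac{h(kw-\delta)}{\delta}\Big\rceil\Big)\bigg\}<\infty .
\end{equation}
The last term adds the time needed to see across an overloaded stretch to the time needed to drive off its overload.

\begin{lemma}\label{lem_conv}
Under Assumption~\ref{as_par} and the law \eqref{law}, condition \eqref{good} implies $z_1(K)\le\dots\le z_N(K)$.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{th_law}
Under Assumption~\ref{as_par}, the law \eqref{law} solves Problem~\ref{p1}. It is distributed and safe, and for every initial configuration
\[
T\le K^\circ\tau+T_y .
\]
Moreover, all vehicles cruise at speed $v_+$ in every round $k\ge\max\{K^\circ,(\rho N+\delta)/R\}$.
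\end{theorem}

\begin{proof}
By Lemmas~\ref{lem_safe} and~\ref{lem_conv}, all gaps are at least $\rho$ at every round $K\ge K^\circ$, and by linearity also between these rounds. In particular, every lane change has started by round $K^\circ$.

For $k$ as in the last claim, each term of \eqref{B} is at least $z_j(k)+\delta\ge z_i(k)+\delta$. Evaluating $H$ at the right end of the view gives $A_i(k)\ge x_i(k)+(k+1)R-\rho(N+1)\ge z_i(k)+\delta$. Hence $z_i(k+1)=z_i(k)+\delta$.
\end{proof}

\subsection{Limits on All Strategies}

The first obstruction is the speed limit. The vehicles that start in $[p,q)$ lie in $[p,q+\delta K)$ at round $K$. If that interval then holds $\nu\ge1$ vehicles, their $\nu-1$ consecutive distances sum to at most $q-p+\delta K$. So, under any strategy and for any final ordering,
\begin{equation}\label{count}
\text{the pairs inside }[p,q+\delta K)\text{ at round }K\text{ have total error at least }e(p,q)-\rho-\delta K .
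\end{equation}

\begin{lemma}\label{lem_central}
For every initial configuration, $D/\Delta\le T^\ast\le D/\Delta+\tau+T_y$.
\end{lemma}

\begin{proof}
At time $t$, vehicles $i,\dots,j$ lie in an interval of length $x_j(0)-x_i(0)+\Delta t$. Objective~2 requires this length to be at least $\rho(j-i)$, which gives the lower bound. For the upper bound, move each vehicle $j$ at constant speed to the level $\max_{l\le j}z_l(0)$ in $\lceil D/\delta\rceil$ rounds, and then change lanes. Every gap stays at least $\min\{g_i(0),\rho\}$, so this is safe.
\end{proof}

The second obstruction is lack of information. Locally, a distributed strategy cannot tell independent traffic from traffic that repeats with a period slightly longer than a view. In periodic traffic, any overload accumulates without bound. The argument is akin to covering arguments in distributed computing \cite{angluin} and to the necklace bound for de Bruijn graphs \cite{mykkeltveit}.

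Fix $K\ge1$ and put
\begin{equation}\label{m}
m=\lceil (Kw+\rho)/d\rceil+2 .
\end{equation}
Let $\Phi_s$ be the total error of the pairs whose rear vehicle lies in cell $s$ at round $K$. These vehicles come from at most $CK$ cells, so $\Phi_s\le CK$. The value of $\Phi_s$ depends only on the positions in $[(s-1)d,\,sd+\rho]$ at round $K$. By Lemma~\ref{lem_local}, under a distributed strategy it is a function of the initial contents of $m$ consecutive cells that include cell $s$. We call these cells the {\it window} of $s$. The function may vary with $s$.

\begin{lemma}\label{lem_ring}
Under Assumption~\ref{as_traffic}, every distributed strategy, safe or not, satisfies
\begin{equation}\label{ring1}
\liminf_{n\to\infty}\frac{\E\,\Phi(K)}{nd}\ \ge\ \frac{\E(S_m)_+}{md}
\end{equation}
and, for $n\ge CK^2$,
\begin{equation}\label{ring2}
\PP\big(\Phi(K)=0\big)\le\exp\Big(-\frac{n\,\PP(S_m\ge\rho)}{CK^5}\Big).
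\end{equation}
\end{lemma}

\begin{proof}
Let $b\ge1$ be an integer and take a segment of $(b+3)m$ consecutive cells among $1,\dots,n$. Call a cell {\it inner} if it is not among the first $m$ or the last $m$ cells of the segment. The window of an inner cell lies in the segment.

Construct a second random configuration by drawing $m$ patterns independently and repeating them periodically along cells $1,\dots,n$. Any $m$ consecutive cells of it are still independent, with the original distribution. Hence, for each inner $s$, the expectation $\E\Phi_s$ is the same in both configurations.

In the periodic configuration, the first $bm$ inner cells have excess $bS_m$. Since $\delta K\le md$, their extension by $\delta K$ is covered by inner cells. Applying \eqref{count} and taking expectations gives
\begin{equation}\label{block}
\sum_{s\text{ inner}}\E\Phi_s\ \ge\ \E\big(bS_m-\rho-\delta K\big)_+ .
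\end{equation}
By the previous paragraph, \eqref{block} also holds in the original traffic. Taking $b=\lfloor n/m\rfloor-3$ and $n\to\infty$ proves \eqref{ring1}.

Next take $b=\lceil\delta K/\rho\rceil+2$. The right side of \eqref{block} is then at least $\rho\,\PP(S_m\ge\rho)$. The segment has at most $CK^2$ cells and $\Phi_s\le CK$, so some inner cell satisfies
\[
\PP(\Phi_s>0)\ge\PP(S_m\ge\rho)/(CK^3).
\]
Choose such a cell in each of at least $n/(CK^2)$ disjoint segments. Their windows are disjoint, so the events $\{\Phi_s>0\}$ are independent in the original traffic. This proves \eqref{ring2}.
\end{proof}

\begin{remark}
Some restriction on the traffic is needed for a distributed strategy to compete with $T^\ast$. Take $d=\rho$, place one vehicle at the start of each cell, and add a second one abreast in every $m$th cell. On a long road, \eqref{count} gives an inner cell with $\Phi_s>0$. Deleting everything outside its window leaves $m+1$ vehicles that are not merged at round $K$, although $D=\rho$. Since $K$ is arbitrary, no distributed strategy is within a constant factor of $T^\ast$ on all configurations.
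\end{remark}

\subsection{Optimal Merging Time}

\begin{lemma}\label{lem_prob}
Suppose that Assumptions~\ref{as_par} and~\ref{as_traffic} hold with $\lambda<1$. Then:
\begin{enumerate}
\item[(a)] $\PP(K^\circ>K)\le CnKe^{-\Gamma K\tau}$ for $K\ge1$. If $c>c^\ast$, the factor $K$ can be dropped.
\item[(b)] $D=\theta^{-1}\ln n+O_{\PP}(1)$.
\item[(c)] Every strategy satisfies $\liminf_{n\to\infty}\E\Phi(K)/(nd)\ge e^{-\theta\Delta K\tau}/(CK)$ for $K\ge1$.
\item[(d)] For large $K$ and $m$ as in \eqref{m}, $\PP(S_m\ge\rho)\ge e^{-\kappa cK\tau}/(C\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

Parts (b) and (d) are classical facts about random walks; see \cite{iglehart,karlin} for (b). We can now solve Problem~\ref{p2}.

\begin{theorem}\label{th_time}
Suppose that Assumptions~\ref{as_par} and~\ref{as_traffic} hold with $\lambda<1$, and let $n\to\infty$.
\begin{enumerate}
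\item[(i)] With probability tending to one, the law \eqref{law} satisfies
\[
T\le\frac{\ln n}{\min\{\theta\Delta,\kappa c\}}+C\ln\ln n .
\]
\item[(ii)] For every distributed strategy, with probability tending to one,
\[
T\ge\frac{\ln n}{\min\{\theta\Delta,\kappa c\}}-C\ln\ln n .
\]
\item[(iii)] The centralized optimum is $T^\ast=\ln n/(\theta\Delta)+O_{\PP}(1)$. If $c>c^\ast$, the law \eqref{law} satisfies $T-T^\ast=O_{\PP}(1)$. If $c\le c^\ast$, it satisfies $T/T^\ast\to c^\ast/c$ in probability, and every distributed strategy satisfies $\PP(T/T^\ast\ge c^\ast/c-\varepsilon)\to1$ for each $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $K=\lceil(\ln n+2\ln\ln n)/(\Gamma\tau)\rceil$, Lemma~\ref{lem_prob}(a) gives $\PP(K^\circ>K)\le C/\ln n$. Apply Theorem~\ref{th_law}.

(ii) The lower bound in Lemma~\ref{lem_central} does not use safety. With Lemma~\ref{lem_prob}(b), it gives $T\ge D/\Delta\ge\ln n/(\theta\Delta)-\ln\ln n$ with probability tending to one. Now let $K=\lfloor(\ln n-7\ln\ln n)/(\kappa c\tau)\rfloor$. By \eqref{ring2} and Lemma~\ref{lem_prob}(d),
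\[
\PP\big(\Phi(K)=0\big)\le\exp\big(-(\ln n)^7/(CK^6)\big)\to0 .
\]
Since $\Phi(K)>0$ implies $T\ge K\tau$, the two bounds together prove (ii).

(iii) The formula for $T^\ast$ follows from Lemmas~\ref{lem_central} and~\ref{lem_prob}(b). If $c>c^\ast$, then $\Gamma=\theta\Delta$, and Lemma~\ref{lem_prob}(a) and Theorem~\ref{th_law} give $T^\ast\le T\le\ln n/(\theta\Delta)+O_{\PP}(1)$. If $c\le c^\ast$, divide the bounds in (i) and (ii) by $T^\ast$.
\end{proof}

\begin{remark}
The longest overloaded stretch has length about $\kappa^{-1}\ln n$, by the Erd\H{o}s--R\'enyi law \cite{erdos}, and the largest overload is about $\theta^{-1}\ln n$. The optimal merging time is the larger of the time to see the former and the time to drive off the latter. The estimates behind (ii) are uniform over strategies, so conditioning on the random choices extends (ii) to randomized strategies.
\end{remark}

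\begin{remark}
Theorem~\ref{th_time} also quantifies the benefit of flexible orderings argued for in \cite{c2te}. If the final order is prescribed uniformly at random, then with probability tending to one some vehicle from the rear third of the road must pass one from the front third. This takes time at least $nd/(3\Delta)$, instead of order $\ln n$.
\end{remark}

\subsection{Optimal Convergence Rate}

\begin{lemma}\label{lem_cap}
Suppose that Assumptions~\ref{as_par} and~\ref{as_traffic} hold with $\lambda=1$. As $t=K\tau\to\infty$,
\[
\Err(K)\le(1+o(1))\frac{\sigma}{\sqrt{2\pi ct}},\qquad
\Err^\ast(K)\le(1+o(1))\frac{\sigma^2}{2\Delta t}.
\]
\end{lemma}

\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}\label{th_error}
Under Assumptions~\ref{as_par} and~\ref{as_traffic}, let $t=K\tau\to\infty$.
\begin{enumerate}
\item[(i)] If $\lambda<1$, then $\Err(K)=e^{-\Gamma t+O(\ln t)}$, and the law \eqref{law} attains this rate.
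\item[(ii)] If $\lambda=1$, then
\[
\Err(K)=(1+o(1))\frac{\sigma}{\sqrt{2\pi ct}},\qquad\text{whereas}\qquad \Err^\ast(K)=O(1/t).
\]
The strategies that attain these two bounds depend on the deadline $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem_prob}(c) gives a lower bound with exponent $\theta\Delta$. Since $\E(S_m)_+\ge\rho\,\PP(S_m\ge\rho)$, inequality \eqref{ring1} and Lemma~\ref{lem_prob}(d) give one with exponent $\kappa c$.

For the upper bound, use the law \eqref{law}. Deleting all vehicles outside the window of $s$ does not change $\Phi_s$, and leaves a translate of a random road with at most $m$ cells. Lemmas~\ref{lem_conv} and~\ref{lem_prob}(a), applied to that road, give $\PP(\Phi_s>0)\le CmKe^{-\Gamma t}$. Hence $\E\Phi_s\le CK^3e^{-\Gamma t}$. Sum over the at most $n+CK$ cells that vehicles can reach.

(ii) The variables $S_j/\sqrt j$ have bounded second moments, so the central limit theorem gives
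\begin{equation}\label{clt}
\E(S_j)_+=(1+o(1))\,\sigma\sqrt{jd/(2\pi)}\qquad\text{as }j\to\infty .
\end{equation}
Since $md=ct+O(1)$, inequality \eqref{ring1} gives the lower bound on $\Err(K)$. Lemma~\ref{lem_cap} gives the upper bounds.
\end{proof}

\section{A Two-Lane Example}

Take $L=2$ and $d=\rho$. Independently for each lane and cell, place a vehicle at the start of the cell with probability $\lambda/2$. Then
\[
\E e^{\alpha\xi_1}=\Big(\big(1-\tfrac\lambda2\big)e^{-\alpha\rho/2}+\tfrac\lambda2e^{\alpha\rho/2}\Big)^2 ,
\]
and for $0<\lambda<1$,
\[
\theta=\frac2\rho\ln\frac{2-\lambda}{\lambda},\qquad
\kappa=-\frac1\rho\ln\big(\lambda(2-\lambda)\big),\qquad
c^\ast\sim\frac{4\Delta}{1-\lambda}\quad\text{as }\lambda\uparrow1 .
\]
Every finite communication speed thus becomes the bottleneck when the desired lane is loaded heavily enough.

For instance, take the radii $r=3$\,m and $R=5$\,m of the simulations in \cite{c2te}, and choose $\rho=4$\,m, $\tau=0.1$\,s and $\Delta=5$\,m/s. Assumption~\ref{as_par} holds and $c=105$\,m/s. The formulas above give the following values.
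\begin{center}
\begin{tabular}{l|ccccc}
load $\lambda$ & $0.5$ & $0.8$ & $0.9$ & $0.95$ & $0.99$\\\hline
critical speed $c^\ast$ (m/s) & $38$ & $99$ & $200$ & $400$ & $2000$\\
optimal limit of $T/T^\ast$ & $1$ & $1$ & $1.9$ & $3.8$ & $19.0$
\end{tabular}
\end{center}
Up to a load of about $0.81$, a coordinator saves only a time that is bounded in probability. Beyond it, the loss in the last row cannot be removed by any distributed controller with this range and round length.

\section{Conclusion}

For speed-limited vehicles in independent, identically distributed traffic below capacity, we have found the leading term of the optimal distributed merging time, a collision-free law that attains it, and the critical communication speed. We have also found the optimal decay of the spacing error, up to and including capacity. Correlated traffic, noisy measurements, relaying by the vehicles alone, and the exact second-order term for $c\le c^\ast$ remain open.

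\section{Appendix}

\subsection{Appendix A}

{\it Proof of Lemma~\ref{lem_safe}.}
We first show by induction on $k$ that $x_i(0),\dots,x_i(k+1)$ are unchanged when the configuration is changed outside $V_i(k)$. Since $U_i(k)\subseteq V_i(k)$, the positions up to $x_i(k)$ are unchanged, and so is the view. Suppose that a state $(j,k')$ is available in one of the two configurations. Then $k'\le k$ and $U_j(k')\subseteq V_i(k)$. By the induction hypothesis, or trivially if $k'=0$, the same vehicle has the same positions up to round $k'$ in the other configuration, so the state is available there too. Finally, indices enter $A_i(k)-z_i(k)$ and $B_i(k)-z_i(k)$ only through counts of vehicles that start inside $V_i(k)$. Hence $x_i(k+1)$ is unchanged.

By Lemma~\ref{lem_local}, the configuration on $V_i(k)$ determines all positions within distance $R$ of $x_i(k)$ at round $k$. As $r\le R$, the lateral rule is distributed as well.

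We prove \eqref{gap} by induction on $k$, so we may assume $g_i(k)\ge0$.

\textbf{Case 1:} $g_i(k)>R$. Then $g_i(k+1)>R-\delta\ge\rho-\delta$.

\textbf{Case 2:} $g_i(k)\le R$. By \eqref{nest}, the state $(i+1,k)$ is available to vehicle $i$, so $B_i(k)\le z_{i+1}(k)+\delta$. Then \eqref{law} gives
\[
x_i(k+1)\le\max\{x_i(k),\ x_{i+1}(k)-\rho+\delta\}.
\]
Together with $x_{i+1}(k+1)\ge x_{i+1}(k)$, this is \eqref{gap}.

Gaps are linear in time within a round, and $\rho-\delta\ge r$. So from round $k$ on, the distance between vehicles $i<j$ is always at least
\[
\sum_{l=i}^{j-1}\min\{g_l(k),r\}\ \ge\ \min\{x_j(k)-x_i(k),\ r\}.
\]
Hence vehicles that start on the same lane stay at least $r$ apart, and a vehicle that has started its lane change stays at least $r$ from all others. This is Objective~1. \qed

\subsection{Appendix B}

{\it Proof of Lemma~\ref{lem_conv}.}
We have $z_i(0)\le A_i(0)$ by \eqref{Hfacts}, and $A_i(k)$ is nondecreasing in $k$ by \eqref{nest}. Therefore \eqref{law} gives
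\begin{equation}\label{belowA}
z_i(k)\le A_i(k)\qquad\text{for all }i,k .
\end{equation}
Call a state $(l,k')$ with $k'\in\mathbb Z_0^K$ an {\it anchor} if $k'=0$ or $z_l(k')=A_l(k'-1)$. Its {\it value} is
\[
F=z_l(k')+\delta(K-k'),
\]
the level that vehicle $l$ would reach by driving at full speed from that state until round $K$. Let $b$ be the right end of $U_l(k')$.

\medskip
{\it Claim i): Every anchor satisfies $H(x)\le F$ for all $x\le b$.}

If $k'=0$, then \eqref{Hfacts} and \eqref{good} give $H(x)\le z_l(0)+D\le F$. If $k'\ge1$, then $U_l(k')=[a,b]$ has length $k'w-\delta$, and $z_l(k')=\max_{[a,b]}H$. The claim is immediate for $x\in[a,b]$. For $x<a$, \eqref{Dh} and \eqref{good} give
\[
H(x)-z_l(k')=\min_{a\le q\le b}e(x,q)\le h(k'w-\delta)\le\delta(K-k').
\]

\medskip
{\it Claim ii): If $(l,k')$ is an anchor with value $F$ and $i<l$, then $z_i(K)\le F$.}

Since $x_i(0)\le x_l(0)\le b$, Claim i) gives $z_i(0)\le H(x_i(0))\le F$. By \eqref{law}, it now suffices to show that $\min\{A_i(k),B_i(k)\}\le F$ for every $k<K$.

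If the right end of $V_i(k)$ is at most $b$, then $A_i(k)\le F$ by Claim i).

Suppose instead that it exceeds $b$. Then $k'\le k$, because $k\le k'-1$ and Lemma~\ref{lem_safe} would give
\[
x_i(k)+(k+1)R\le x_l(k'-1)+k'R=b .
\]
Moreover, the left end of $V_i(k)$ is at most that of $U_l(k')$. For $k'=0$, this holds because $x_i(0)\in V_i(k)$. For $k'\ge1$, it holds because $V_i(k)\supseteq V_i(k'-1)$ and $x_i(k'-1)\le x_l(k'-1)$. So the anchor is available to vehicle $i$, and
\[
B_i(k)\le z_l(k')+\delta(k+1-k')\le F .
\]

\medskip
{\it Claim iii): For every $j$ and $k\le K$, there is an anchor $(l,k')$ with $l\ge j$, $k'\le k$ and $z_j(k)\ge z_l(k')+\delta(k-k')$.}

We use induction on $k$, simultaneously for all $j$. For $k=0$, take the anchor $(j,0)$. For the step from $k$ to $k+1$, note that $z_j(k+1)$ is at least the inner minimum in \eqref{law}, and consider which term attains it.
\begin{itemize}
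\item If it is $z_j(k)+\delta$, use the anchor found for $(j,k)$.
\item If it is $A_j(k)$, then $z_j(k+1)=A_j(k)$ by \eqref{belowA}, so $(j,k+1)$ is itself an anchor.
\item If it is $B_j(k)=z_{j'}(k'')+\delta(k+1-k'')$, where $j'>j$ and $k''\le k$, use the anchor found for $(j',k'')$.
\end{itemize}

Finally, let $i<j$. Claim iii) with $k=K$ gives an anchor of a vehicle $l\ge j$ whose value satisfies $F\le z_j(K)$. Claim ii) gives $z_i(K)\le F$. \qed

\subsection{Appendix C}

{\it Proof of Lemma~\ref{lem_prob}.}
Extend the independent patterns to all cells $s\in\mathbb Z$. The quantities $D$ and $h$ still refer to cells $1,\dots,n$, and the extension can only increase excesses. By \eqref{constants}, $e^{\theta S_j}$ is a nonnegative martingale with mean one.

\medskip
(a) Let $W_s=\sup_{j\ge0}(\xi_{s-1}+\dots+\xi_{s-j})$. The maximal inequality for nonnegative martingales gives
\begin{equation}\label{lundberg}
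\PP(W_s\ge u)\le e^{-\theta u}\qquad\text{for all real }u .
\end{equation}
If $D>u$, then $W_s\ge u-C$ for some $s\in\mathbb Z_1^n$. Hence
\begin{equation}\label{Dtail}
\PP(D>u)\le Cne^{-\theta u}.
\end{equation}

Next suppose that $h(\ell)>u\ge0$. Then there are $p\le a$ with $e(p,a)>u$ and $e(p,a+\ell)>u$. The first inequality forces $0<a<nd+\rho N\le Cn$. Let $s$ be the cell containing $a$, let $j=\lfloor\ell/d\rfloor$, and put $S'=\xi_s+\dots+\xi_{s+j-1}$. Rounding to whole cells gives $W_s\ge u-C$ and $W_s+S'\ge u-C$. Since $S'$ is independent of $W_s$, \eqref{lundberg} bounds the probability of this event, for fixed $s$, by
\[
Ce^{-\theta u}\,\E\min\{1,e^{\theta S'}\}\le Ce^{-\theta u}\,\E e^{\theta_0S'}\le Ce^{-\theta u-\kappa\ell}.
\]
Here we used $0<\theta_0<\theta$. Summing over $s$ gives $\PP(h(\ell)>u)\le Cne^{-\theta u-\kappa\ell}$.

A union bound over the inequalities in \eqref{good} now yields
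\[
\PP(K^\circ>K)\le Cn\sum_{k=0}^Ke^{-\theta\delta(K-k)-\kappa wk}.
\]
Each term is at most $e^{-\Gamma K\tau}$. If $c>c^\ast$, then $\kappa w>\theta\delta$, so the terms decrease geometrically in $k$. This proves (a).

\medskip
(b) Cut the cells $1,2,\dots$ into consecutive {\it cycles}, ending a cycle as soon as the sum of its $\xi_s$ is at most $0$. The cycles are independent and identically distributed. Their mean length $\mu$ is finite because $\E\xi_1<0$. For $u>0$, call a cycle {\it $u$-high} if one of its partial sums is at least $u$.

Stop $e^{\theta S_j}$ at the first $j\ge1$ with $S_j\notin(0,u)$. The stopped martingale is bounded. Its final value is at most $e^{\theta(u+C)}$ if the first cycle is $u$-high, is at most $1$ otherwise, and equals $e^{\theta\xi_1}$ if $\xi_1\le0$. Optional stopping therefore gives
\[
1\le\PP(u\text{-high})\,e^{\theta(u+C)}+1-\E(1-e^{\theta\xi_1})_+ .
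\]
The last expectation is positive, so
\begin{equation}\label{high}
\PP(u\text{-high})\ge e^{-\theta u}/C .
\end{equation}

A $u$-high cycle within the road contains an interval of whole cells with excess at least $u$, which implies $D\ge u-\rho$. By the law of large numbers, the first $\lfloor n/(2\mu)\rfloor$ cycles lie within the road with probability tending to one. Hence, uniformly in $u>0$,
\[
\PP(D<u-\rho)\le o(1)+\exp(-ne^{-\theta u}/C).
\]
Together with \eqref{Dtail}, this proves (b).

\medskip
(c) Take $u=\delta K+2\rho$, and choose one interval as above in each $u$-high cycle within the road. By \eqref{count}, its extension by $\delta K$ contains error at least $\rho$ at round $K$. The chosen intervals are disjoint and have length at least $d$, so each point lies in at most $CK$ of the extensions. Thus $\Phi(K)$ is at least the number of $u$-high cycles within the road divided by $CK$. That number, divided by $n$, tends almost surely to $\PP(u\text{-high})/\mu$. Fatou's lemma and \eqref{high} give (c).

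\medskip
(d) Let $\mathbb Q$ be the law under which the $\xi_s$ are independent, each with density $e^{\theta_0\xi_s+\kappa d}$ with respect to its original law. Since $\Lambda'(\theta_0)=0$, they have mean zero under $\mathbb Q$. They are also bounded, nondegenerate, and supported on the lattice $\rho\mathbb Z-d$.

For such variables, with maximal lattice span $\eta$ and variance $\varsigma^2$, the local limit theorem \cite{durrett} states that
\[
\sqrt m\ \mathbb Q(S_m=x)=\frac{\eta}{\sqrt{2\pi\varsigma^2}}\,e^{-x^2/(2m\varsigma^2)}+o(1)
\]
uniformly over the points $x$ of the lattice that supports $S_m$. One such point lies in $[\rho,\rho+\eta]$. So, for large $m$,
\[
\PP(S_m\ge\rho)\ge e^{-\kappa dm-\theta_0(\rho+\eta)}\,\mathbb Q(\rho\le S_m\le\rho+\eta)\ge\frac{e^{-\kappa dm}}{C\sqrt m}.
\]
Since $dm=cK\tau+O(1)$, this proves (d). \qed

\subsection{Appendix D}

{\it Proof of Lemma~\ref{lem_cap}.}
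Throughout, $K$ is large and we let $n\to\infty$ first.

\medskip
\textbf{Distributed strategy.}
Put $K_1=\lceil K^{2/3}\rceil$, $K_0=K-K_1$ and $\ell=(K_0+1)w-\delta$, so that $\ell=(1+o(1))ct$. Define
\[
Y(x)=\frac{\delta K_1}2+\frac1\ell\int_{V(x,K_0)}H(q)\,dq,\qquad Y_i=Y(x_i(0)).
\]
All vehicles hold their positions in rounds $0,\dots,K_0-1$. From round $K_0$ on, they use
\begin{equation}\label{law2}
z_i(k+1)=\max\Big\{z_i(k),\ \min\big\{z_i(k)+\delta,\ Y_i,\ z_{i+1}(k)+\delta\big\}\Big\},
\end{equation}
with $z_{N+1}=+\infty$ and the lateral rule of Section~4.

The difference $Y_i-z_i(0)$ is determined by the configuration on $V_i(K_0)$. The last term in \eqref{law2} matters only when $g_i(k)<\rho\le R$, in which case $(i+1,k)$ is available. Thus the arguments of Appendix~A show that this strategy is distributed, satisfies \eqref{gap}, and is safe. In particular, the order is preserved, and each pair $(i,i+1)$ has error $(z_i(K)-z_{i+1}(K))_+\le\rho$.

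Call a cell {\it regular} if, within distance $3Kw$ of it, the oscillation of $H$ is at most $K^{3/5}$ and every open interval of length $K^{1/10}$ contains a vehicle. Consider a cell farther than $CK$ from the ends of the road. Since $\E\xi_1=0$, Hoeffding's inequality and a union bound show that the first property fails with probability at most $CK^2\exp(-K^{1/5}/C)$. The second fails with probability at most $CK\exp(-K^{1/10}/C)$. So the pairs whose rear vehicle starts in an irregular cell contribute $o(1/K)$ to the expected error per unit length.

Let vehicle $i$ start in a regular cell, and put $I=\mathbb Z_i^{i+K_1+1}$. The vehicles in $I$ exist, their initial gaps are at most $K^{1/10}$, and their views at round $K_0$ lie within distance $3Kw$ of the cell. By \eqref{Hfacts}, for all $j,j'\in I$,
\[
\big|Y_j-\delta K_1/2-z_{j'}(0)\big|\le K^{3/5}+L\rho\le\delta K_1/2 .
\]
With $\underline z=\min_{j\in I}z_j(0)$, this gives
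\begin{equation}\label{reach}
z_j(0)\le Y_j\le\underline z+\delta K_1\qquad\text{for }j\in I .
\end{equation}
If $V(x,K_0)=[p,q]$, then $Y'(x)=-e(p,q)/\ell$ for almost every $x$. Hence $Y_j-Y_{j+1}\le K^{7/10}/\ell\le\delta$ whenever $j,j+1\in I$. Using this in \eqref{law2}, induction on $k$ gives
\[
z_j(K_0+k)\ge\min\{Y_j,\ \underline z+\delta k\}\qquad\text{for }k\in\mathbb Z_0^{K_1},\ \ i\le j\le i+K_1+1-k .
\]
Also $z_j(K)\le Y_j$, by \eqref{law2} and \eqref{reach}. Taking $k=K_1$ shows that $z_i(K)=Y_i$ and $z_{i+1}(K)=Y_{i+1}$.

The total error of all these pairs is therefore at most
\[
\sum_i(Y_i-Y_{i+1})_+\le\int_0^{nd}\big(-Y'(x)\big)_+\,dx .
\]
Away from the ends of the road, the integrand has expectation at most $\big(\E(S_{\lfloor\ell/d\rfloor})_++C\big)/\ell$. By \eqref{clt}, this equals $(1+o(1))\sigma/\sqrt{2\pi ct}$, which proves the first bound.

\medskip
\textbf{Centralized strategy.}
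Move vehicle $i$ forward by $a_i$ at constant speed over $K$ rounds, where
\[
a_1=0,\qquad a_{i+1}=\min\big\{\delta K,\ (a_i+\rho-g_i(0))_+\big\}.
\]
Every gap stays at least $\min\{g_i(0),\rho\}$, so this motion is safe. The final error of the pair $(i,i+1)$ is $(a_i+\rho-g_i(0)-\delta K)_+$.

Split the vehicles into runs, starting a new run at each $i$ with $a_i=0$. Suppose that a run starts at $i$ and that $(j-1,j)$ is its last pair with positive error. By telescoping, its total error is $z_i(0)-z_j(0)-\delta K$. For a suitable constant $C_1$, this is at most $\sum\xi_s-\beta$, where $\beta=\delta K-C_1$ and the sum is over the cells strictly between those of vehicles $i$ and $j$. These sets of cells are disjoint for different runs.

Compare with the finite-buffer queue
\[
Q_0=0,\qquad Q_s=\min\{\beta,(Q_{s-1}+\xi_s)_+\},\qquad \omega_s=(Q_{s-1}+\xi_s-\beta)_+ .
\]
Since $Q_s\ge Q_{s-1}+\xi_s-\omega_s$, we have $\sum\omega_s\ge\sum\xi_s-\beta$ over any range of consecutive cells. Hence $\Phi(K)\le\sum_{s=1}^n\omega_s$.

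Moreover, $Q_s^2+2\beta\omega_s\le(Q_{s-1}+\xi_s)^2$, and $\xi_s$ has mean zero and is independent of $Q_{s-1}$. Taking expectations and summing gives $2\beta\sum_{s=1}^n\E\omega_s\le nd\sigma^2$. Thus $\Err^\ast(K)\le\sigma^2/(2\beta)$, which proves the second bound. \qed

\end{document}
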